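\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=\textup{(\alph*)}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{application}{Application}
\newtheorem{implication}{Implication}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\St}{\mathcal S}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{A Geometric Trichotomy for Convergence Control\\ with Kernel Stein Discrepancies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
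In Euclidean space, a kernel Stein discrepancy (KSD) with a suitable translation-invariant kernel controls weak convergence to a wide range of targets. We determine when an isometry-invariant kernel can give the same guarantee on a symmetric space of nonpositive curvature. Suppose the target is log-concave and its potential is comparable to a doubling function $V$ of the distance to a point. Then such a kernel exists in exactly two cases: the space is flat and $\int^\infty \dd t/V(t)<\infty$, or its curved factors are real or complex hyperbolic and $\int^\infty\sqrt t\,\dd t/V(t)<\infty$. On all remaining spaces, including the $q\times q$ covariance matrices with $q\ge3$, Kazhdan's property (T) makes every invariant KSD fail, even for a Gaussian target. Only doubly exponential tails can restore control there. We also give a closed-form kernel on hyperbolic space that works up to the critical tail exponent $3/2$. Finally, we show that, without invariance, a bounded kernel can control convergence exactly when the target satisfies Cheeger's inequality.
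\end{abstract}

\section{Introduction}

Kernel Stein discrepancies (KSDs) compare a probability measure $Q$ with a target $P$ whose normalizing constant is unknown. They serve as test statistics \citep{chw16,liu16}, as measures of sample quality \citep{gm17}, and as objectives for constructing, reweighting, and thinning point sets \citep{chen18,hodg20,riabiz22}. The last two uses depend on \emph{$P$-convergence control}, the guarantee that $\KSD(Q_n)\to0$ forces $Q_n\to P$ weakly. In Euclidean space, \citet{gm17} obtained this guarantee from a slowly decaying translation-invariant kernel, the inverse multiquadric (IMQ). \citet{barp24} built a general theory around it and extended the IMQ guarantee to tails as heavy as $\exp(-|x|^\alpha)$ for any $\alpha>1$.

Many targets instead live on curved spaces, such as hyperbolic space or the cone of covariance matrices. KSDs have been defined on manifolds \citep{barp22,xu21,qu25}, and convergence control is known when the manifold is compact \citep[Thm.~3.4]{qu25}. The noncompact results that we know of assume a condition that already gives tightness: a uniform $L^2(P)$ bound on $\dd Q_n/\dd P$ \citep[Thm.~3.5]{qu25}, or a coercive function in the Stein reproducing kernel Hilbert space (RKHS) \citep{hodg20}. The natural replacements for translation-invariant kernels are the \emph{stationary}, or isometry-invariant, kernels. These are plentiful, and they are often universal \citep{aza24,said26}. One would therefore expect a slowly decaying stationary kernel to take over the role of the IMQ.

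We show that this is false on most symmetric spaces, and we identify exactly where it is true. Our results are as follows.
\begin{itemize}
\item \textbf{A trichotomy for stationary KSDs:} Theorem~\ref{thm:main} gives a necessary and sufficient condition for a convergence-controlling stationary kernel to exist. For tails $\exp(-r^\alpha)$, the critical exponent is $1$ on flat space, $3/2$ when the curved factors are real or complex hyperbolic, and infinite otherwise.
\item \textbf{Controlling convergence on hyperbolic space:} Theorem~\ref{thm:imq} gives a closed-form analogue of the IMQ kernel, together with the exact range of its parameter. We know of no earlier stationary kernel shown to control convergence on a curved noncompact space.
\item \textbf{Curvature forces decay:} Theorem~\ref{thm:decay} shows that every stationary kernel for vector fields decays at an integrable rate along every curved factor. Outside hyperbolic space the rate is exponential.
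\item \textbf{Failing to control convergence:} Theorem~\ref{thm:fail} rules out all stationary kernels from a lower bound on the tails alone. It applies to the Riemannian Gaussian and Wishart distributions on $q\times q$ covariance matrices with $q\ge3$. For the Gaussian, $n$ points can escape to infinity while their KSD is $O(\log n/\sqrt n)$ (Corollary~\ref{cor:sample}).
\item \textbf{Metrizing convergence with bounded kernels:} Theorem~\ref{thm:cheeger} shows that, once stationarity is dropped, the only obstruction for bounded kernels is the failure of Cheeger's inequality.
\end{itemize}

\paragraph{Notation}
We write $d$ for geodesic distance, fix a base point $o$, and set $r=d(o,\cdot)$. Gradients, divergences, and densities are Riemannian, and $Qf=\int f\,\dd Q$. For a function $k(x,y)$, the mixed derivative $\nabla_x\nabla_yk$ is regarded as a linear map from the tangent space at $y$ to the tangent space at $x$, and $(a\otimes b)e=\ip be a$. A function is \emph{coercive} if it tends to $+\infty$ as $r\to\infty$. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

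\section{Kernel Stein Discrepancies on Symmetric Spaces}

\subsection{Symmetric spaces}

Throughout, $M$ is a simply connected symmetric space of nonpositive curvature and positive dimension; see \citet{helg78} for background. It splits as $M_0\times M_1\times\dots\times M_l$, where $M_0$ is a Euclidean space or a point and the \emph{curved factors} $M_1,\dots,M_l$ are irreducible. Let $G$ be the product of the translation group of $M_0$ and the connected isometry groups of the curved factors.

A \emph{hyperbolic space} will always mean a real or complex one. Its \emph{standard metric} has curvature $-1$ in the real case and curvatures filling $[-4,-1]$ in the complex case.

\begin{definition}[Three types of space]
We call $M$ \emph{flat} if $l=0$, \emph{of hyperbolic type} if $l\ge1$ and every curved factor is a rescaled hyperbolic space, and \emph{of Kazhdan type} otherwise.
\end{definition}

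The last name reflects a theorem of \citet{kazh67} and \citet{kost69}: the connected isometry group of a curved factor has property (T) exactly when that factor is not a hyperbolic space \citep[see also][]{bhv08}. Our main example is the cone $\SPD(q)$ of positive definite $q\times q$ matrices with its affine-invariant metric. It equals $\R\times\mathrm{SL}_q(\R)/\mathrm{SO}(q)$, so it is of hyperbolic type for $q=2$ and of Kazhdan type for $q\ge3$.

\subsection{Kernel Stein discrepancies}

A \emph{target} is a probability measure $P$ on $M$ with a $C^1$ density $p>0$. Its score and Stein operator are
\[
s=\nabla\log p,\qquad \St v=p^{-1}\dv(pv)=\dv v+\ip sv .
\]
A \emph{base kernel} $K(x,y):T_yM\to T_xM$ is the reproducing kernel of a Hilbert space $\HH_K$ of $C^1$ vector fields. It is \emph{bounded} if $\sup_x\|K(x,x)\|<\infty$. We use the definition of \citet[Def.~2]{barp24}, which makes sense for every $Q$.

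\begin{definition}[KSD and convergence control]
A base kernel is \emph{admissible} if $\St v\in L^1(P)$ and $P\St v=0$ for all $v\in\HH_K$. In that case
\[
\KSD(Q)=\sup\{|Q\St v|:\ \|v\|_K\le1,\ (\St v)_+\in L^1(Q)\}.
\]
The kernel \emph{controls $P$-convergence} if it is admissible and $\KSD(Q_n)\to0$ implies $Q_n\to P$ weakly. It \emph{metrizes $P$-convergence} if the converse implication also holds.
\end{definition}

By the closed graph theorem, $v\mapsto\nabla v(x)$ is bounded on $\HH_K$, so $v\mapsto\St v(x)$ has a Riesz representer. The inner product of the representers at $x$ and $y$ is the \emph{Stein kernel} $k_p(x,y)$. The empirical measure of $x_1,\dots,x_n$ has squared KSD $n^{-2}\sum_{i,j}k_p(x_i,x_j)$.

\subsection{Stationary kernels}

\begin{definition}[Stationarity]
A base kernel is \emph{stationary} if $K(gx,gy)=g_*K(x,y)g_*^{-1}$ for all $g\in G$. Equivalently, each push-forward $v\mapsto g_*v$ is an isometry of $\HH_K$.
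\end{definition}

Stationarity makes the KSD unchanged when the same $g$ is applied to the target and to the sample. On $\SPD(q)$, every kernel that is unaffected by a change of basis $X\mapsto AXA^\top$ is stationary. On $\R^m$, the stationary kernels are the translation-invariant matrix-valued kernels. The second-order construction of \citet{barp22}, applied to a $G$-invariant scalar kernel $k$, corresponds to the stationary base kernel $\nabla_x\nabla_yk$.

Another example is the \emph{Sobolev kernel}, whose RKHS has squared norm $\sum_{i\le j}\|\nabla^iv\|_{L^2}^2$ for a fixed integer $j>1+\frac12\dim M$. This RKHS contains all smooth compactly supported fields.

If $K$ is stationary, then $v$ and $\nabla v$ are bounded on $M$, uniformly over the unit ball of $\HH_K$. Hence $k_p(x,x)\le C(1+|s(x)|^2)$, and $K$ is admissible whenever $P|s|<\infty$ (Lemma~\ref{lem:ibp}).

\section{Conditions for Convergence Control with Stationary Kernels}

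A \emph{profile} is a nondecreasing function $V:[0,\infty)\to[1,\infty)$. It is \emph{doubling} if $V(2t)\le CV(t)$. We say that a target is \emph{log-concave with profile $V$} if $-\log p$ is geodesically convex and $-\log p\asymp V(r)$ outside a compact set. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Trichotomy for stationary KSDs]\label{thm:main}
Let $P$ be log-concave with a doubling profile $V$.
\begin{enumerate}
\item If $M$ is flat, some stationary kernel controls $P$-convergence if and only if
\[\int_1^\infty\frac{\dd t}{V(t)}<\infty.\]
\item If $M$ is of hyperbolic type, some stationary kernel controls $P$-convergence if and only if
\[\int_1^\infty\frac{\sqrt t\,\dd t}{V(t)}<\infty.\]
\item If $M$ is of Kazhdan type, no stationary kernel controls $P$-convergence.
\end{enumerate}
\end{theorem}

The kernel may depend on $P$ in any way, so no tuning can overcome the negative statements. For $p\propto\exp(-r^\alpha)$ with $\alpha>1$, control is always possible in case (a), possible exactly for $\alpha>3/2$ in case (b), and never possible in case (c). The case $\alpha=2$, with any choice of scale, is the \emph{Riemannian Gaussian}.

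\begin{remark}[Comparison with Euclidean results]
\citet[Thm.~11]{barp24} prove control by IMQ kernels for profiles of order $t^\alpha$ with $\alpha>1$. The negative results of \citet[Thms.~6 and 10]{gm17} and \citet[Thm.~13]{barp24} assume that the base kernel or the Stein RKHS decays. Part (a) locates the boundary for all translation-invariant kernels at once. For example, it excludes the profile $t\log t$, although the score is then unbounded.
\end{remark}

The next two subsections treat the two directions without assuming log-concavity.

\subsection{Sufficient conditions}

Following \citet{gm17} and \citet{barp24}, we enforce tightness by finding $v\in\HH_K$ with $\St v$ coercive. The difficulty is to fit a slowly decaying inward field into a stationary RKHS. Appendix~\ref{app:suff} does this one scale at a time. An inward field of unit size at distance $R$ has bounded norm in flat space and norm $O(\sqrt R)$ in hyperbolic space.

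\begin{theorem}[Controlling $P$-convergence with stationary kernels]\label{thm:suff}
Suppose that $P|s|<\infty$ and that, for some profile $V$ and some $\epsilon>0$,
\begin{equation}\label{eq:diss}
-\ip s{\nabla r}\ge\epsilon\big(|s|+V(r)/r\big)\quad\text{outside a compact set.}
\end{equation}
Then some stationary kernel controls $P$-convergence in each of the following cases.
\begin{enumerate}
\item $M$ is flat and $\int_1^\infty\dd t/V(t)<\infty$.
\item $M$ is of hyperbolic type and $\int_1^\infty\sqrt t\,\dd t/V(t)<\infty$.
\item $M$ is arbitrary and $V(t)=e^{At}$ with $A>A_0$, where $A_0$ depends only on $M$.
\end{enumerate}
\end{theorem}

On a single hyperbolic space, the kernel can be written down. The next result is proved in Appendices~\ref{app:imq} and~\ref{app:imqb}.

\begin{theorem}[Hyperbolic IMQ KSDs control $P$-convergence]\label{thm:imq}
Let $M$ be a hyperbolic space with its standard metric. Put $\psi(x,y)=\log\cosh d(x,y)$ and $\Gamma=-\nabla_x\nabla_y\psi$. For each $\gamma>0$,
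\[
K_\gamma=\frac{2\,\Gamma}{(1+\psi)^{\gamma}}+\frac{\gamma\,\nabla_x\psi\otimes\nabla_y\psi}{(1+\psi)^{\gamma+1}}
\]
is a stationary base kernel. Let $\alpha>1$.
\begin{enumerate}
\item Suppose that $|s|$ grows at most exponentially in $r$ and that $-\ip s{\nabla r}\ge cr^{\alpha-1}$ outside a compact set. If $\gamma<2\alpha-3$, then $K_\gamma$ controls $P$-convergence.
\item Suppose that $p\ge\exp(-C(1+r^\alpha))$. If $\gamma\ge2\alpha-3$, then $K_\gamma$ does not control $P$-convergence.
\end{enumerate}
\end{theorem}

The first term of $K_\gamma$ is the obvious analogue of the IMQ kernel, but it decays exponentially because $\Gamma$ does. The long-range behavior comes from the second term, which acts only along the geodesic from $x$ to $y$.

\begin{application}[Measuring sample quality on hyperbolic space]
Let $P$ be a Riemannian Gaussian, a finite mixture of Riemannian Gaussians, or a posterior with such a prior and a $C^1$ Lipschitz log-likelihood. Theorem~\ref{thm:imq}(a) applies with $\alpha=2$ and any $\gamma\in(0,1)$. Any sampling, reweighting, or thinning procedure that drives this KSD to zero is therefore consistent. Exact samples do so, with mean squared KSD $O(1/n)$.
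\end{application}

\subsection{Necessary conditions}

Fix a curved factor $N$ and write $M=N\times N'$. Let $d_N(x,y)$ be the distance between the $N$-coordinates of $x$ and $y$. Let $K_N(x,y)$ be the block of $K(x,y)$ that pairs vectors tangent to $N$, and define its envelope
\[
\kappa(t)=\sup\{\|K_N(x,y)\|:\ d_N(x,y)\ge t\}.
\]
In flat space a stationary kernel can decay arbitrarily slowly. Appendix~\ref{app:decay} shows that curvature forbids this.

\begin{theorem}[Curvature forces decay]\label{thm:decay}
There are $C,\delta>0$, depending only on $N$, such that every stationary base kernel has the following properties.
\begin{enumerate}
\item $\int_0^\infty\kappa(t)\,\dd t\le C\kappa(0)$.
\item If $N$ is not a rescaled hyperbolic space, then $\kappa(t)\le C\kappa(0)e^{-\delta t}$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to representation theory]
Part (b) follows from the classical uniform decay of matrix coefficients for groups with property (T). Part (a) is specific to vector fields: on hyperbolic space, the scalar kernels $(\cosh d)^{-t}$ are positive definite for all $t>0$ \citep{fh74}, and their mixtures can decay arbitrarily slowly. The kernels $K_\gamma$, whose envelopes have order $t^{-1-\gamma}$, show that (a) cannot be improved by any power of $t$. The square root in Theorem~\ref{thm:main}(b) parallels the bound $1/2$ on the equivariant Hilbert compression of nonamenable groups \citep{gk04}, which we do not use.
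\end{remark}

To turn decay into failure, we spread mass over many distant regions, as in \citet[Thm.~6]{gm17}. Within each region we reweight $P$ itself, which removes the need for any bound on the score. Write $P_N$ for the marginal of $P$ on $N$. The proof is in Appendix~\ref{app:fail}.

\begin{theorem}[Stationary kernels fail to control $P$-convergence]\label{thm:fail}
Let $V$ be a profile with $P_N(B(z,1))\ge e^{-V(d(o,z))}$ for all $z\in N$ outside a compact set. Suppose that one of the following holds.
\begin{enumerate}
\item $\int_1^\infty\sqrt t\,\dd t/V(t)=\infty$.
\item $N$ is not a rescaled hyperbolic space and $V(t)=O(e^{a_0t})$, where $a_0>0$ depends only on $N$.
\end{enumerate}
Then, for every admissible stationary kernel, there are probability measures $Q_n$ supported in $\{r\ge n\}$ with $\KSD(Q_n)\to0$.
\end{theorem}

Theorems~\ref{thm:suff}(c) and~\ref{thm:fail}(b) place the transition for spaces of Kazhdan type at doubly exponential tails. For ordinary tails the failure is also severe in finite samples (Appendix~\ref{app:sample}).

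\begin{corollary}[Escaping samples nearly attain the Monte Carlo rate]\label{cor:sample}
Let $M$ be of Kazhdan type, and let $P$ be log-concave with profile $1+t^\alpha$, where $\alpha>1$. For every stationary kernel and all large $n$, there are points $x_1,\dots,x_n$ with
\[
\min_i r(x_i)\ge c\log n\qquad\text{and}\qquad
\KSD\Big(\frac1n\sum_{i=1}^n\delta_{x_i}\Big)\le\frac{C(\log n)^{\alpha-1}}{\sqrt n}.
\]
\end{corollary}

\begin{implication}[Affine-invariant KSDs fail on covariance matrices]
For $q\ge3$, no affine-invariant kernel controls convergence to a Riemannian Gaussian on $\SPD(q)$. The Wishart distribution fails already for $q\ge2$. Its Riemannian density is proportional to $(\det X)^{\nu/2}\exp(-\frac12\tr\Sigma^{-1}X)$. Writing $X=e^uY$ with $\det Y=1$ and integrating over $u$ gives a marginal density proportional to
\[
(\tr\Sigma^{-1}Y)^{-q\nu/2}\ge e^{-C(1+d(I,Y))},
\]
so Theorem~\ref{thm:fail}(a) applies. Matrix inversion is an isometry, so the inverse Wishart distribution satisfies the same bound.
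\end{implication}

\section{Conditions for Convergence Control with Bounded Kernels}

The failures above are the price of invariance. Suppose that $P|s|<\infty$ and that $-\ip s{\nabla r}$ is coercive. The field $w=-\nabla\sqrt{1+r^2}$ is bounded, and its divergence is bounded by Laplacian comparison, so $\St w$ is coercive. By Lemma~\ref{lem:control}, adding $w(x)\otimes w(y)$ to the Sobolev kernel gives a bounded kernel that controls $P$-convergence. It is thus enough to single out one point of $M$, such as the mode of the target.

Our last result, proved in Appendix~\ref{app:cheeger}, describes everything that bounded kernels can achieve.

\begin{theorem}[Bounded kernels and Cheeger's inequality]\label{thm:cheeger}
For any target $P$ on $M$, the following are equivalent.
\begin{enumerate}
\item Some bounded base kernel controls $P$-convergence.
\item Some bounded base kernel with a bounded Stein kernel metrizes $P$-convergence.
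\item There is $C_P<\infty$ with $P|f-Pf|\le C_P\,P|\nabla f|$ for all $f\in C_c^\infty(M)$.
\end{enumerate}
\end{theorem}

\citet[Thm.~12]{barp24} constructed explicit metrizing kernels on Euclidean space under a dissipativity condition. Theorem~\ref{thm:cheeger} gives the exact condition for existence, but its kernel is not explicit. The proof uses the classical duality between isoperimetry and bounded flows \citep{strang83}.

\begin{implication}[Bounded kernels fail for the funnel]
Cheeger's inequality forces exponential tails \citep{gromov83}. In the funnel distribution of \citet{neal03}, $Y\sim N(0,9)$ and $X\mid Y\sim N(0,e^Y)$, so $X$ has no exponential moment. Hence no bounded base kernel on $\R^2$ controls convergence to this standard benchmark.
\end{implication}

\section{Discussion}

We have determined when invariance and convergence control are compatible on symmetric spaces of nonpositive curvature. The Euclidean theory rests on kernels with long-range correlations. Such correlations survive only in an integrable form on hyperbolic space, and property (T) removes them altogether.

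Three questions remain. First, our exponents $a_0$ and $A_0$ do not match, so we have not found the exact doubly exponential threshold on $\SPD(q)$. Second, $\SPD(q)$ is also homogeneous under the amenable group of triangular matrices, and we do not know whether invariance under this smaller group is compatible with control. Third, it would be useful to have a computable version of the kernel in Theorem~\ref{thm:cheeger}.

\appendix

\section{Preliminary Results}

The first lemma is a form of the score-difference representation of \citet{liu16}.

\begin{lemma}[KSD of a reweighted target]\label{lem:ibp}
Let $K$ be bounded with $\St\HH_K\subseteq L^1(P)$. Then $K$ is admissible. For a bounded Lipschitz function $f$, put $D_f=\int K(\cdot,x)\nabla f(x)\,P(\dd x)\in\HH_K$. Then
\begin{equation}\label{eq:gram}
\ip{D_f}{D_g}_K=\iint\ip{\nabla f(x)}{K(x,y)\nabla g(y)}\,P(\dd x)P(\dd y),
\end{equation}
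and $\KSD(fP)=\|D_f\|_K$ whenever $fP$ is a probability measure.
\end{lemma}

\begin{proof}
Let $\chi_n=\min(1,(2-r/n)_+)$ and apply the divergence theorem to $\chi_nfpv$. Since $v$ is bounded and $|\nabla\chi_n|\le1/n$, letting $n\to\infty$ gives
\[
P(f\St v)=-P\ip{\nabla f}v=-\ip{D_f}v_K .
\]
Taking $f=1$ proves admissibility. The other claims follow from this identity and the reproducing property.
\end{proof}

The second lemma adapts the tightness and separation arguments of \citet{barp24}.

\begin{lemma}[A criterion for control]\label{lem:control}
An admissible kernel controls $P$-convergence if \textup{(i)} $\St f$ is a uniform limit of elements of $\St\HH_K$ for every smooth compactly supported field $f$, and \textup{(ii)} $\St\HH_K$ contains a coercive function.
\end{lemma}

\begin{proof}
If $\St v$ is bounded below, the definition applied to $-v$ gives $|Q\St v|\le\|v\|_K\KSD(Q)$. Suppose $\KSD(Q_n)\to0$. By (ii) and Markov's inequality, $(Q_n)$ is tight. By (i), every limit point $Q$ satisfies $Q\St f=0$ for smooth compactly supported $f$, and hence for $C^1$ compactly supported $f$. Taking $f=w/p$ gives $\int(\dv w)\,p^{-1}\dd Q=0$ for all smooth compactly supported $w$. The distribution $p^{-1}Q$ therefore has zero gradient. It is a multiple of the volume measure, so $Q=P$.
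\end{proof}

We also need two facts about a hyperbolic space with its standard metric. First, for a smooth even function $F$,
\begin{equation}\label{eq:mixed}
\|\nabla_x\nabla_yF(d)\|\le|F''(d)|+\frac{|F'(d)|}{\sinh d},
\qquad \nabla_x\nabla_yF(d)\big|_{x=y}=-F''(0)\,I .
\end{equation}
Indeed, the Jacobi equation shows that $\nabla_x\nabla_yd$ has singular values $0$, $1/\sinh d$, and, in the complex case, $2/\sinh2d$.

Second, $\log\cosh d$ is conditionally negative definite \citep{fh74}. In the projective ball model,
\[
\log\cosh d(z,w)=-\operatorname{Re}\sum_{j\ge1}\frac{\ip zw^j}{j}-\tfrac12\log(1-|z|^2)-\tfrac12\log(1-|w|^2),
\]
and the series is a positive definite kernel. The same conclusion holds in Euclidean space, because $\log\cosh d=\sum_{j\ge1}\log\big(1+4d^2/(\pi^2(2j-1)^2)\big)$. By Schoenberg's theorem, $(\cosh d)^{-t}$ is a smooth positive definite kernel in both settings for every $t\ge0$.

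\section{Proof of Theorem~\ref{thm:suff}: Controlling $P$-convergence with stationary kernels}\label{app:suff}

It suffices to find a field $v$ in some stationary RKHS with $\ip sv$ coercive. Indeed, $\dv v$ is then bounded, and Lemma~\ref{lem:control} applies once the Sobolev kernel is added.

For a stationary $K$, let $\sigma(K)=\sup\{|w(o)|+|\nabla w(o)|:\|w\|_K\le1\}$. Define
\[
\|v\|_*=\inf\{\sigma(K)\|v\|_K:\ K\text{ stationary},\ v\in\HH_K\}.
\]

\begin{lemma}[Building stationary fields]\label{lem:star}
\leavevmode
\begin{enumerate}
\item If $\sum_j\|v_j\|_*<\infty$, then $\|\sum_jv_j\|_*\le\sum_j\|v_j\|_*$. In particular, the sum lies in a stationary RKHS.
\item If $k$ is a smooth $G$-invariant scalar kernel with $k(o,o)=1$, then, in normal coordinates at $o$,
\[
\|\nabla k(\cdot,o)\|_*^2\le C\max_{1\le|a|\le2}|\partial_x^a\partial_y^ak(o,o)| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
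(a) Discard zero terms. After rescaling, choose stationary $K_j$ with $\sigma(K_j)=1$ such that the numbers $a_j=\|v_j\|_{K_j}$ have a sum $S$ arbitrarily close to $\sum_j\|v_j\|_*$. The map $(w_j)\mapsto\sum_j\sqrt{a_j}\,w_j$ sends $\bigoplus_j\HH_{K_j}$ equivariantly into $C^1$ fields, since the series and its derivative converge uniformly. Its range, with the quotient norm, is a stationary RKHS with $\sigma\le\sqrt S$. Taking $w_j=v_j/\sqrt{a_j}$ shows that $\sum_jv_j$ has norm at most $\sqrt S$ there.

(b) The space $\nabla\HH_k$ with the quotient norm is the RKHS of $\nabla_x\nabla_yk$, and $\nabla k(\cdot,o)$ has norm at most one in it. Now use $|\partial^au(o)|^2\le\|u\|_k^2\,\partial_x^a\partial_y^ak(o,o)$.
\end{proof}

\paragraph{Case (a).}
For $R\ge1$, let $v_R=R\nabla e^{-r^2/(2R^2)}=-(r/R)e^{-r^2/(2R^2)}\nabla r$. Lemma~\ref{lem:star}(b), applied to a Gaussian kernel, gives $\|v_R\|_*\le C$. Since $\sum_j2^j/V(2^j)<\infty$, there are summable $b_j>0$ with $b_jV(2^j)2^{-j}\to\infty$. The field $v=\sum_{j\ge0}b_jv_{2^j}$ lies in a stationary RKHS. All its terms are nonpositive multiples of $\nabla r$. So, for large $j$ and $2^j\le r<2^{j+1}$, condition \eqref{eq:diss} gives $\ip sv\ge c\,b_jV(2^j)2^{-j}\to\infty$.

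\paragraph{Case (b).}
Let $d_i$ be the distance in $M_i$. Choose $\beta_i$ so that $\beta_id_i$ is the standard distance, with $\beta_0=1$. Put
\[
\rho_i(x,y)=\beta_i^{-1}\log\cosh(\beta_id_i(x_i,y_i)),\qquad
\rho(x)=(\rho_i(x,o))_{i=0}^l,\qquad \varrho=|\rho| .
\]
For $t\in[0,T]^{l+1}$, the function $\exp(-\sum_it_i\rho_i(x,y))$ is a smooth $G$-invariant kernel. Its derivatives of positive order at $(o,o)$ are polynomials in $t$ without constant term. Lemma~\ref{lem:star}(b) yields
\begin{equation}\label{eq:cost}
\|\nabla e^{-\ip t\rho}\|_*\le C_T\sqrt{|t|}.
\end{equation}

\emph{One scale.} Let $\theta$ be smooth and nonincreasing on $[0,\infty)$, constant near $0$, zero on $[4,\infty)$, and such that $\theta'=-1$ on $[1,2]$. Put $\Theta(z)=\theta(|z|)$. We claim that for each $\eta>0$ there is a finite linear combination $E$ of the functions $e^{-\ip\nu z}$, $\nu\in\mathbb N^{l+1}$, with
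\[
|\nabla E(z)-\nabla\Theta(z)|\le\eta e^{-|z|}\qquad\text{on }[0,\infty)^{l+1}.
\]
To see this, set $y_i=e^{-z_i}$. The function $F(y)=\Theta(z)/\prod_iy_i$ vanishes near the faces $y_i=0$, so it is smooth on $[0,1]^{l+1}$. Approximate it in $C^1$ by a polynomial $\tilde F$, and take $E=\tilde F\prod_iy_i$. The claim follows from
\[
\partial_{z_i}(E-\Theta)=-\Big(\prod_jy_j\Big)(1+y_i\partial_{y_i})(\tilde F-F),\qquad \prod_jy_j\le e^{-|z|}.
\]
For $R\ge1$, let $v_R=R\nabla[E(\rho/R)]$. The gradients of the coordinates of $\rho$ are orthogonal and have length at most one. Together with \eqref{eq:cost}, this gives
\begin{equation}\label{eq:block}
\|v_R\|_*\le C_\eta\sqrt R,\qquad |v_R-\theta'(\varrho/R)\nabla\varrho|\le\eta e^{-\varrho/R}.
\end{equation}

\emph{All scales.} Since $\sum_j2^{3j/2}/V(2^j)<\infty$, there are summable $b_j>0$ with $b_jV(2^j)2^{-3j/2}\to\infty$. Replacing $b_j$ by $\sum_ib_i2^{-|i-j|/4}$ preserves both properties and ensures $b_j\le2^{|j-k|/4}b_k$. Put $c_j=2^{-j/2}b_j$. By \eqref{eq:block} and Lemma~\ref{lem:star}(a), the field $v=\sum_{j\ge0}c_jv_{2^j}$ lies in a stationary RKHS.

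Where $2^k\le\varrho<2^{k+1}$, we have $v=-a\nabla\varrho+w$ with $a=\sum_jc_j|\theta'(2^{-j}\varrho)|\ge c_k$ and
\[
|w|\le\eta\sum_jc_je^{-2^{k-j}}\le\eta c_k\sum_{i\in\mathbb Z}2^{-i/2+|i|/4}e^{-2^{-i}}=:C_0\eta c_k .
\]
The constant $C_0$ is finite and absolute, so we may take $\eta=\epsilon/(2C_0)$.

Write $r_i=d_i(x_i,o_i)$. Then $r\nabla r=\sum_ir_i\nabla r_i$ and $\varrho\nabla\varrho=\sum_i\rho_i\tanh(\beta_ir_i)\nabla r_i$. Both $r_i-\rho_i$ and $r_i-\rho_i\tanh(\beta_ir_i)$ are nonnegative and bounded. Hence, outside a compact set, $\varrho\le r\le2\varrho$ and $|\nabla\varrho-\nabla r|\le\epsilon/2$. By \eqref{eq:diss}, $-\ip s{\nabla\varrho}\ge\frac\epsilon2|s|+\epsilon V(r)/r$ there. It follows that
\[
\ip sv\ge c_k\,\epsilon V(r)/r\ge\tfrac\epsilon4\,b_kV(2^k)2^{-3k/2}\longrightarrow\infty .
\]

\paragraph{Case (c).}
Choose $A_0>0$ so that balls of radius $t$ have volume $O(e^{A_0t})$. For small $\eta>0$, let $(x_i)$ be a maximal $\eta$-separated subset of $\{r\ge2\}$. Let $\chi_i\ge0$ be isometric copies of one smooth radial cutoff, equal to one on $B(x_i,\eta)$ and supported in $B(x_i,2\eta)$. Let $E_i$ be the field obtained by parallel transport of $\nabla r(x_i)$ along the geodesics from $x_i$. Set
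\[
v=-\sum_ie^{-A_0r(x_i)}\chi_iE_i .
\]
By homogeneity, the fields $\chi_iE_i$ have uniformly bounded Sobolev norms and their supports have bounded overlap. Since $\sum_ie^{-2A_0r(x_i)}<\infty$, the field $v$ lies in the Sobolev RKHS.

The Hessian of $r$ is bounded on $\{r\ge1\}$. So, for small $\eta$, we have $|E_i-\nabla r|\le\epsilon$ on the support of $\chi_i$. Condition \eqref{eq:diss} now gives $\ip sv\ge c\,e^{(A-A_0)r}/r$ outside a compact set. \qed

\section{Proof of Theorem~\ref{thm:imq}(a): Hyperbolic IMQ KSDs control $P$-convergence}\label{app:imq}

Let $k_t=e^{-t\psi}$. The kernel
\[
B_t=t^{-1}\nabla_x\nabla_yk_t=k_t\,(\Gamma+t\,\nabla_x\psi\otimes\nabla_y\psi)
\]
is positive definite. Hence so are $\Gamma=\lim_{t\to0}B_t$ and the product $A_t=k_t\Gamma$. Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $t^{\gamma-1}e^{-t}$. Then $K_\gamma=\int(A_t+B_t)\,\mu(\dd t)$. All these kernels are smooth and invariant, so they are stationary base kernels.

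We use the following mixture rule. If $v_t\in\HH_{A_t}$ depends measurably on $t$ and $\int\|v_t\|_{A_t}^2\,\dd\mu<\infty$, then $v=\int v_t\,\dd\mu$ lies in $\HH_{K_\gamma}$. Indeed, for finitely many vectors $e_i\in T_{x_i}M$, Cauchy--Schwarz gives
\[
\Big|\sum_i\ip{e_i}{v(x_i)}\Big|^2\le\Big(\int\|v_t\|_{A_t}^2\,\dd\mu\Big)\sum_{i,j}\ip{e_i}{K_\gamma(x_i,x_j)e_j},
\]
which is the usual criterion for membership in an RKHS. The same rule holds with $B_t$ in place of $A_t$.

The hypotheses give $p\le Ce^{-cr^\alpha}$, so $P|s|<\infty$ and $K_\gamma$ is admissible. We now check the two conditions of Lemma~\ref{lem:control}.

\emph{Condition (ii).} Choose $b$ with $(1+\gamma)/2<b<\alpha-1$, and put $v_t=t^{b-\gamma-1}\nabla k_t(\cdot,o)$. Since $\|\nabla k_t(\cdot,o)\|_{B_t}\le\sqrt t$,
\[
\int\|v_t\|_{B_t}^2\,\dd\mu\le C\int_0^\infty t^{2b-\gamma-2}e^{-t}\,\dd t<\infty .
\]
Thus $\HH_{K_\gamma}$ contains
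\[
v=\int v_t\,\dd\mu=-c\,(1+\log\cosh r)^{-b}\tanh r\,\nabla r .
\]
Its divergence is bounded, and $\ip sv\ge cr^{\alpha-1-b}$ for large $r$. So $\St v$ is coercive.

\emph{Condition (i).} Let $m=\dim M$ and let $f$ be a smooth compactly supported field. For large $t$, the integral $Z_t=\int k_t(o,y)\,\dd y$ is finite and at least $ct^{-m/2}$, and $k_t/Z_t$ is an approximate identity as $t\to\infty$. Put
\[
w_t=Z_t^{-1}\int A_t(\cdot,y)f(y)\,\dd y .
\]
Since $\Gamma(x,x)=I$, we have $\|w_t\|_{A_t}\le Z_t^{-1}\|f\|_{L^1}$ and $w_t\to f$ locally uniformly. The map $f\mapsto w_t$ is equivariant, so it commutes with Lie derivatives along Killing fields. These fields span every tangent space, so the convergence holds locally in $C^1$.

Both $\Gamma$ and $\nabla_x\Gamma$ are bounded, because $\Gamma$ is a stationary base kernel. At distance $u\ge1$ from the support of $f$, it follows that
\[
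|w_t|+|\nabla w_t|\le Ct^{1+m/2}(\cosh u)^{-t}.
\]
As $|s|$ grows at most exponentially, $\St w_t\to\St f$ uniformly on $M$. The averages $\int_T^{T+1}w_t\,\dd t$ have the same property as $T\to\infty$, and they lie in $\HH_{K_\gamma}$ by the mixture rule. \qed

\section{Proof of Theorem~\ref{thm:decay}: Curvature forces decay}\label{app:decay}

Let $G_N$ be the connected isometry group of $N$, which is a noncompact simple Lie group with trivial center. Let $L$ be the stabilizer of $o\in N$, and put $m=\dim N$. Rescaling the metric changes only the constants, so we use the standard metric when $N$ is hyperbolic.

We say that a vector in a unitary representation of $G_N$ has \emph{tangent type} if it lies in the sum of the $L$-isotypic components that occur in $T_oN\otimes\mathbb C$. Since $L$ fixes no nonzero tangent vector, the trivial representation has no nonzero vector of tangent type.

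A family $\Pi$ of unitary representations is \emph{isolated} from the trivial one if there are no $\tau_n\in\Pi$ and unit vectors $w_n$ with $\|\tau_n(g)w_n-w_n\|\to0$ locally uniformly in $g$. We use the following result in the form given by \citet[Thm.~3.4]{km99}, who trace it to work of Harish-Chandra, Howe, Cowling, and Katok and Spatzier.

\begin{theorem}[Decay of matrix coefficients]\label{thm:km}
If $\Pi$ is isolated from the trivial representation, there are $C,\delta>0$ and $j\in\mathbb N$ such that
\[
|\ip{\tau(g)\xi}\eta|\le Ce^{-\delta d(o,go)}\|\Upsilon^j\xi\|\,\|\Upsilon^j\eta\|
\]
for all $\tau\in\Pi$, all $g\in G_N$, and all smooth vectors $\xi,\eta$. Here $\Upsilon=1-\sum_iX_i^2$, where $(X_i)$ is an orthonormal basis of the Lie algebra of $L$ for an invariant inner product.
\end{theorem}

In an irreducible representation, vectors of tangent type are $L$-finite and hence smooth. The operator $\Upsilon$ acts by a fixed scalar on each of the finitely many isotypic components involved. For such vectors it can therefore be absorbed into $C$.

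\subsection{Irreducible representations}

Suppose that $N$ is hyperbolic. An irreducible unitary representation $\tau$ is \emph{spherical} if it has an $L$-fixed unit vector $w$, which is then unique up to phase. The map $\Psi(go)=\tau(g)w$ is smooth and satisfies $\Delta\Psi=-\lambda\Psi$, where $\lambda$ is determined by the Casimir eigenvalue of $\tau$. Since $N$ has rank one, $\ip{\Psi(x)}{\Psi(y)}=\phi(d(x,y))$, where
\begin{equation}\label{eq:ode}
\phi''+h\phi'+\lambda\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0 .
\end{equation}
Here $h(t)=(m-1)\coth t$ in the real case and $h(t)=(m-2)\coth t+2\coth2t$ in the complex case. By \eqref{eq:mixed},
\begin{equation}\label{eq:dpsi}
\ip{\dd\Psi_oe}{\dd\Psi_oe'}=-\phi''(0)\ip e{e'}=\frac\lambda m\ip e{e'} .
\end{equation}
Thus $\lambda\ge0$, with equality only for the trivial representation. We call $\tau$ \emph{slow} if $N$ is hyperbolic and $\tau$ is spherical with $0<\lambda\le1/8$.

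\begin{lemma}[Coefficients of tangent type]\label{lem:irr}
There are $c,C,\delta>0$, depending only on $N$, such that
\[
|\ip{\tau(g)\xi}\eta|\le b_\tau(d(o,go))\,\|\xi\|\,\|\eta\|
\]
for every irreducible unitary $\tau$ and all $\xi,\eta$ of tangent type. Here $b_\tau(t)=C(e^{-\delta t}+\lambda e^{-c\lambda t})$ if $\tau$ is slow, and $b_\tau(t)=Ce^{-\delta t}$ otherwise.
\end{lemma}

The point of the lemma is that a term with the slow rate $\lambda$ also has amplitude $\lambda$.

\begin{proof}
\emph{Step 1: representations that are not slow.} By Theorem~\ref{thm:km}, it suffices to show that the nontrivial ones form an isolated family. If $N$ is not hyperbolic, this is property (T).

If $N$ is hyperbolic, suppose that such representations $\tau_n$ have almost invariant unit vectors. Averaging over $L$ and normalizing, we may take these vectors to be $L$-fixed. Then $\tau_n$ is spherical, and $\phi_n(r)\to1$ locally uniformly. For $f\in C_c^\infty(N)$ with integral one,
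\[
\lambda_n\int\phi_n(r)f=-\int\phi_n(r)\Delta f\longrightarrow0 .
\]
So $\lambda_n\to0$, which contradicts $\lambda_n>1/8$.

\emph{Step 2: tangent-type vectors of a slow representation.} By irreducibility, the map $\xi\mapsto\ip\xi{\Psi(\cdot)}$ is an equivariant injection into the solutions of $\Delta F=-\lambda F$. Such a solution is determined by its restriction to a small sphere about $o$. Indeed, $\lambda$ is below the first Dirichlet eigenvalue of a small ball, and the solutions are real analytic.

The group $L$ acts on this sphere as $\mathrm{SO}(m)$ or $\mathrm U(m/2)$ acts on $S^{m-1}$. In both cases, spherical harmonics show that each irreducible representation of $L$ occurs at most once in $L^2(S^{m-1})$. The vectors of tangent type therefore form a space of dimension at most $m$. By \eqref{eq:dpsi}, this space has the orthonormal basis $\sqrt{m/\lambda}\,\dd\Psi_oe_i$, where $(e_i)$ is an orthonormal basis of $T_oN$.

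Since $\tau(g)\,\dd\Psi_oe=\dd\Psi_{go}\,g_*e$, the bound \eqref{eq:mixed} gives, with $t=d(o,go)$,
\begin{equation}\label{eq:coef}
|\ip{\tau(g)\xi}\eta|\le\frac m\lambda\Big(|\phi''(t)|+\frac{|\phi'(t)|}{\sinh t}\Big)\|\xi\|\,\|\eta\| .
\end{equation}

\emph{Step 3: the radial equation.} The coefficient $h$ is decreasing, $h\ge1$, and $|h'(t)|\le Ce^{-2t}$ for $t\ge1$. The function $z=-\phi'/\phi$ satisfies
\[
z'=z^2-hz+\lambda,\qquad z(t)\sim\lambda t/m\quad\text{as }t\to0 .
\]
The right side of the equation is positive at $z=0$. At $z=2\lambda$ it is at most $4\lambda^2-\lambda<0$. Hence $0<z<2\lambda$ for all $t>0$, and $\phi=\exp(-\int_0^tz)$ never vanishes.

For $t\ge1$ we have $z'\ge\lambda-h(1)z$. So $z\ge c\lambda$ on $[2,\infty)$, where $c=(1-e^{-h(1)})/h(1)<1$. It follows that
\[
|\phi'(t)|=z(t)\phi(t)\le C\lambda e^{-c\lambda t}.
\]
By \eqref{eq:ode}, the function $y=\phi''$ satisfies $|y(1)|\le C\lambda$ and $y'+hy=-(h'+\lambda)\phi'$. Using $h\ge1$ and $c\lambda\le1/8$, we get, for $t\ge1$,
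\[
|\phi''(t)|\le C\lambda e^{-t}+C\lambda\int_1^te^{-(t-u)}\big(e^{-2u}+\lambda e^{-c\lambda u}\big)\dd u
\le C\lambda\big(e^{-t}+\lambda e^{-c\lambda t}\big).
\]
Substituting in \eqref{eq:coef} proves the claim for $t\ge1$, after decreasing $\delta$ so that $\delta\le1$. For $t<1$, use Cauchy--Schwarz and enlarge $C$.
\end{proof}

\subsection{Conclusion of the proof}

Let $\pi(g)v=g_*v$ act on the complexification of $\HH_K$. This space is separable, because its elements are continuous. The operators $\pi(g)$ are unitary and depend weakly continuously on $g$, as one sees by pairing with the vectors $K(\cdot,x)e$. So $\pi$ is a unitary representation of $G=G_N\times G'$.

For $e\in T_oN$, the vector $\xi_e=K(\cdot,o)e$ has tangent type, and $\pi(g)\xi_e=K(\cdot,go)g_*e$. By stationarity, $\|K_N(x,y)\|$ is the supremum over unit vectors $e,e'\in T_oN$ of
\[
|\ip{\pi(g)\pi(g')\xi_e}{\xi_{e'}}| ,
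\]
for some $g\in G_N$ and $g'\in G'$ with $d(o,go)=d_N(x,y)$.

The semisimple group $G_N$ is of type I. Hence $\pi|_{G_N}$ has a central decomposition $\int^\oplus(\tau\otimes I)\,\nu(\dd\tau)$ into multiples of irreducible representations, and every operator commuting with $\pi(G_N)$ acts fiber by fiber \citep[Ch.~7]{folland95}. In particular, $\pi(g')$ preserves the norm in almost every fiber. It also preserves tangent type.

The components of a vector of tangent type have tangent type almost everywhere. Lemma~\ref{lem:irr} extends from $\tau$ to $\tau\otimes I$ by expanding in an orthonormal basis of the multiplicity space and applying Cauchy--Schwarz. Finally, $\|(\xi_e)_\tau\|^2\le\sum_i\|(\xi_{e_i})_\tau\|^2$ for unit $e$, and each $b_\tau$ is decreasing. We conclude that
\[
\kappa(t)\le\int b_\tau(t)\sum_{i=1}^m\|(\xi_{e_i})_\tau\|^2\,\nu(\dd\tau),
\qquad\text{where}\qquad \sum_{i=1}^m\|\xi_{e_i}\|^2\le m\kappa(0).
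\]
Since $\int_0^\infty b_\tau(t)\,\dd t\le C$ uniformly in $\tau$, part (a) follows. If $N$ is not hyperbolic, there are no slow representations, and part (b) follows. \qed

\section{Proof of Theorem~\ref{thm:fail}: Stationary kernels fail to control $P$-convergence}\label{app:fail}

We regard functions on $N$ as functions on $M$. Their gradients are tangent to $N$, so only the block $K_N$ enters \eqref{eq:gram}. Let $R\ge16$ be large, and put $\ell_R=20V(R)/R$.

\emph{Step 1: one bump.} Fix $z\in N$ with $d(o,z)=R$. Let $I(t)=P_N\big[(t-d(z,\cdot))_+\big]$, so that $I'(t)=P_N(B(z,t))$. We have $I(R/8)\ge\frac R{16}e^{-V(R)}$ and $I(R/4)\le R/4$. By the mean value theorem applied to $\log I$, some $t\in[R/8,R/4]$ satisfies
\[
I'(t)/I(t)\le8\,(V(R)+\log4)/R\le\ell_R .
\]
The Lipschitz function $f_z=(t-d(z,\cdot))_+/I(t)$ vanishes outside $B(z,R/4)$, and
\begin{equation}\label{eq:bump}
Pf_z=1,\qquad P|\nabla f_z|=I'(t)/I(t)\le\ell_R,\qquad 0\le f_z\le4e^{V(R)} .
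\end{equation}

\emph{Step 2: one sphere.} Every curved factor contains a totally geodesic plane through $o$ of constant curvature $-\beta^2<0$. In that plane, two points at radius $R$ and angle $\vartheta$ satisfy $\sinh(\beta d/2)=\sinh(\beta R)\sin(\vartheta/2)$. So the sphere of radius $R$ contains at least $e^{cR}$ points at mutual distance at least $R$.

Let $F_R$ be the average of their bumps, and write $D_R=D_{F_R}$. Distinct bumps have supports at least $R/2$ apart, and $F_R$ is supported where $3R/4\le d_N(o,\cdot)\le5R/4$. If $R'\le R/4$, the supports of $F_R$ and $F_{R'}$ are at least $R/4$ apart. Put $\zeta(R)=\kappa(0)e^{-cR}+\kappa(R/4)$. Then \eqref{eq:gram} and \eqref{eq:bump} give
\begin{equation}\label{eq:cross}
|\ip{D_R}{D_{R'}}_K|\le\ell_R\,\ell_{R'}\,\zeta(R)\qquad\text{if }R'=R\text{ or }R'\le R/4 .
\end{equation}

In case (b), Theorem~\ref{thm:decay}(b) gives $\zeta(R)\le Ce^{-2a_0R}$ for some $a_0>0$ depending only on $N$. If $V(t)=O(e^{a_0t})$, Lemma~\ref{lem:ibp} yields $\KSD(F_RP)=\|D_R\|_K=O(1/R)$. This proves the theorem in case (b).

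\emph{Step 3: many spheres.} In case (a), let $R_j=4^j$ and $w_j=\sqrt{R_j}/\ell_{R_j}$. The envelope $\kappa$ is nonincreasing, and it is integrable by Theorem~\ref{thm:decay}(a). So $\sum_jR_j\zeta(R_j)<\infty$. By \eqref{eq:cross}, for all large $a\le b$,
\[
\Big\|\sum_{j=a}^bw_jD_{R_j}\Big\|_K^2\le2\sum_{j=a}^b\zeta(R_j)\sqrt{R_j}\sum_{i\le j}\sqrt{R_i}\le4\sum_jR_j\zeta(R_j)\le C .
\]
On the other hand, $\int_{R_j}^{R_{j+1}}\sqrt t\,\dd t/V(t)\le6R_j^{3/2}/V(R_j)=120w_j$, so $\sum_jw_j=\infty$. Given $n$, choose $a$ with $3R_a/4\ge n$ and then $b$ with $W=\sum_{j=a}^bw_j\ge n$. The probability measure $Q_n=W^{-1}\sum_{j=a}^bw_jF_{R_j}P$ is supported in $\{r\ge n\}$ and satisfies $\KSD(Q_n)\le C/n$. \qed

\medskip
We note for later use that a pointwise bound $p\ge e^{-V(r)}$ implies
\begin{equation}\label{eq:marg}
P_N(B(z,1))\ge c\,e^{-V(d(o,z)+1)} .
\end{equation}
This follows by integrating over a unit ball of $M$ centered above $z$ at distance $d(o,z)$ from $o$.

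\subsection{Proof of Theorem~\ref{thm:imq}(b)}\label{app:imqb}

We may assume that $K_\gamma$ is admissible. By \eqref{eq:mixed}, $\|\Gamma\|\le2/\cosh d$. Hence $\zeta(R)\le CR^{-1-\gamma}\le CR^{2-2\alpha}$. By \eqref{eq:marg}, we may take $\ell_R\le CR^{\alpha-1}$. Then \eqref{eq:cross} gives
\[
|\ip{D_{R_i}}{D_{R_j}}_K|\le C\,4^{-(\alpha-1)|i-j|}.
\]
The average of the measures $F_{R_j}P$ over $n\le j<2n$ therefore has KSD $O(n^{-1/2})$, and it escapes to infinity. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

By \eqref{eq:convex} below, $|s|\le C(1+r)^{\alpha-1}$, so every stationary kernel is admissible. Apply the construction above to a factor $N$ that is not hyperbolic, with $V(t)=C(1+t^\alpha)$, and let $Q=F_RP$. Then $\KSD(Q)^2\le CR^{2\alpha-2}e^{-2a_0R}$.

By \eqref{eq:bump}, $F_R\le e^{CR^\alpha}$. Also $\int_{r>t}|s|^2\,\dd P\le Ce^{-ct^\alpha}$. Splitting the integral at a large multiple of $R$ gives $Q|s|^2\le CR^{2\alpha-2}$. For $n$ independent draws from $Q$, the expected squared KSD of the empirical measure is at most
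\[
\KSD(Q)^2+\frac1n\int k_p(x,x)\,Q(\dd x)\le CR^{2\alpha-2}\Big(e^{-2a_0R}+\frac1n\Big).
\]
Almost surely, all draws have $r\ge3R/4$. Take $R=(\log n)/(2a_0)$ and a realization that does not exceed the expectation. \qed

\section{Proof of Theorem~\ref{thm:main}: Trichotomy for stationary KSDs}\label{app:main}

Let $U=-\log p$. Since $M$ has infinite volume, $V(t)\to\infty$. For large $r=r(x)$, convexity and doubling give
\begin{equation}\label{eq:convex}
c\,\frac{V(r)}r\le\frac{U(x)-U(o)}r\le-\ip s{\nabla r}\le|s|\le\frac{\sup_{B(x,r)}U-U(x)}r\le C\,\frac{V(r)}r .
\end{equation}
So \eqref{eq:diss} holds. If either integral in the theorem converges, then $V(t)/t\to\infty$. A doubling profile grows at most polynomially and volume grows at most exponentially, so $P|s|<\infty$. Theorem~\ref{thm:suff} now proves sufficiency in (a) and (b).

By \eqref{eq:marg} and doubling, the hypothesis on $P_N$ in Theorem~\ref{thm:fail} holds with the profile $CV$. That theorem proves necessity in (b), and it proves (c).

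It remains to prove necessity in (a). Let $M=\R^m$ with $o=0$, and suppose that $\int_1^\infty\dd t/V(t)=\infty$. Let $K$ be an admissible stationary kernel. By Bochner's theorem, $K$ is the Fourier transform of a positive semidefinite matrix-valued measure, whose trace $\mu$ is a finite measure. If $Q$ has a smooth compactly supported density $q$ and $D=sq-\nabla q$, then $Q\St v=\int\ip Dv$. Hence
\begin{equation}\label{eq:fourier}
\KSD(Q)^2=\iint\ip{D(x)}{K(x,y)D(y)}\,\dd x\,\dd y\le\int|\widehat D|^2\,\dd\mu .
\end{equation}

Fix a smooth even probability density $\chi$ supported in the unit ball. For large $R$, let $q_R(x)=R^{-m}\chi((x-z_R)/R)$, where the center $z_R$ minimizes $\int Uq_R$. The first-order condition is $\int sq_R=0$.

By Jensen's inequality and comparison with the center $0$, we have $U(z_R)\le CV(R)$. Convexity gives $U(x)-U(0)\ge cV(R)|x|/R$ for $|x|\ge R$, so $|z_R|\le CR$. By convexity and doubling again, $|s|\le C\ell_R$ on the support of $q_R$, where now $\ell_R=V(R)/R$.

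The field $D_R=sq_R-\nabla q_R$ has integral zero, has $L^1$ norm at most $C\ell_R$, and is supported in a ball of radius $R$. Hence $|\widehat{D_R}(\omega)|\le C\ell_RR|\omega|$.

The distributional Hessian of $U$ is a positive semidefinite matrix-valued measure, and its trace satisfies $\int q_R\,\dd(\Delta U)=\int\ip{\nabla q_R}s\le C\ell_R/R$. So $\nabla D_R$ has total variation at most $C\ell_R/R$, which gives $|\widehat{D_R}(\omega)|\le C\ell_R/(R|\omega|)$. Combining the two bounds, we find that for all large $a$ and all $\omega$,
\[
\sum_{j\ge a}\ell_{2^j}^{-1}\,|\widehat{D_{2^j}}(\omega)|\le C\sum_j\min\big(2^j|\omega|,(2^j|\omega|)^{-1}\big)\le C .
\]

Divergence of the integral gives $\sum_j\ell_{2^j}^{-1}=\infty$. Mix the densities $q_{2^j}$, $a\le j\le b$, with weights proportional to $\ell_{2^j}^{-1}$. By \eqref{eq:fourier}, the KSD of the mixture is below $1/a$ once $b$ is large. Its density is at most $C2^{-am}$, so these mixtures do not converge to $P$ as $a\to\infty$. \qed

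\section{Proof of Theorem~\ref{thm:cheeger}: Bounded kernels and Cheeger's inequality}\label{app:cheeger}

Clearly (b) implies (a).

\paragraph{(a) implies (c).}
Suppose that (c) fails. Then there are $f_n\in C_c^\infty(M)$, with medians $m_n$ under $P$, such that
\[
P|\nabla f_n|<\tfrac1nP|f_n-Pf_n|\le\tfrac2nP|f_n-m_n| .
\]
Normalize whichever of $(f_n-m_n)_\pm$ has the larger integral. This gives bounded Lipschitz functions $g_n\ge0$ with $Pg_n=1$, $P|\nabla g_n|\le4/n$, and $P(g_n=0)\ge1/2$. By Lemma~\ref{lem:ibp}, $\KSD(g_nP)\to0$ for every bounded admissible kernel.

Let $B$ be a ball with $P(B)\ge3/4$. On $B$, the density $p$ is bounded above and away from zero, and $g_n$ vanishes on a subset of $P$-measure at least $1/4$. The local $L^1$ Poincar\'e inequality gives $\int_Bg_n\,\dd P\le C_B\,P|\nabla g_n|\to0$. So $g_nP$ does not converge to $P$.

\paragraph{(c) implies (b).}
Let $h$ be continuous with $|h|\le1$ and $Ph=0$. By (c), $|P(hf)|\le C_P\,P|\nabla f|$ for $f\in C_c^\infty(M)$. The Hahn--Banach theorem gives a measurable field $v$ with $|v|\le C_P$ and $P(hf)=-P\ip v{\nabla f}$ for all such $f$.

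We smooth $v$ by de Rham's method of averaging over diffeomorphisms. Identify $M$ with $\R^m$ by normal coordinates, and let $\varpi$ be the Lebesgue density of $P$. In these coordinates $\St u=\varpi^{-1}\nabla\cdot(\varpi u)$, and $\nabla\cdot(\varpi v)=\varpi h$ in the sense of distributions.

Let $\delta$ be a smooth positive function with $\delta+|\nabla\delta|\le1/2$ in these coordinates. For $|z|\le1$, the map $\Phi_z(x)=x+\delta(x)z$ is a diffeomorphism. With $\chi$ a smooth probability density supported in the unit ball, put
\[
w=\int\det(D\Phi_z)\,(D\Phi_z)^{-1}\,(\varpi v)\circ\Phi_z\;\chi(z)\,\dd z .
\]
The substitution $y=x+\delta(x)z$ shows that $w$ is smooth. The change of variables formula gives
\[
\nabla\cdot w=\int\det(D\Phi_z)\,(\varpi h)\circ\Phi_z\;\chi(z)\,\dd z .
\]
By a partition of unity, $\delta+|\nabla\delta|$ can be made smaller than any prescribed positive continuous function. The functions $\varpi$ and $h$ and the metric are continuous. So, for any $\epsilon\in(0,1]$, we can arrange that the $C^1$ field $u=w/\varpi$ satisfies $|u|\le2C_P$ and $|\St u-h|\le\epsilon$ everywhere.

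Apply this with $\epsilon=1,\frac12,\frac13,\dots$ and $h=g-Pg$, where $g$ runs through a countable dense subset of the ball of radius $1/2$ in $C_0(M)$. Enumerate the resulting fields as $(u_j)$, and set
\[
K(x,y)=\sum_ja_j\,u_j(x)\otimes u_j(y),\qquad a_j=2^{-j}\big(1+\|u_j\|_{C^1(B(o,j))}^2\big)^{-1}.
\]
The elements of $\HH_K$ are the sums $\sum_jc_j\sqrt{a_j}\,u_j$ with $c\in\ell^2$, and these sums converge locally in $C^1$. Since $|u_j|\le2C_P$ and $|\St u_j|\le2$, both $K$ and $k_p$ are bounded. By Lemma~\ref{lem:ibp}, $K$ is admissible, and
\[
\KSD(Q)^2=\sum_ja_j\,(Q\St u_j)^2 .
\]
If $Q_n\to P$ weakly, this tends to zero by dominated convergence. Conversely, if it tends to zero, then $Q_n\St u_j\to0$ for each $j$. Hence $Q_ng\to Pg$ for all $g\in C_0(M)$, and $Q_n\to P$ weakly. \qed

\end{document}
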